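\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corol}{\sc Corollary}
\theoremstyle{definition}
\newtheorem{defn}{\sc Definition}
\newtheorem{examp}{\sc Example}
\newtheorem{remk}{\sc Remark}
\newcommand{\al}{\alpha}
\newcommand{\NI}{\noindent}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\SOL}{\operatorname{SOL}}
\numberwithin{equation}{section}

\begin{document}
\title{On Completely $Q_0$-Matrices and the Star Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\NI This article takes up the problem of describing the completely $Q_0$-matrices, those for which every principal submatrix has the $Q_0$-property. We prove that a copositive matrix is completely $Q_0$ if and only if all its principal submatrices lie in Eaves's class $L$. The proof rests on a sign version of the star property, which also characterizes the completely $Q_0$-matrices among the completely semimonotone star matrices. In both cases Lemke's algorithm processes every principal subproblem. We then prove that no description of this kind exists for semimonotone matrices unless NP $=$ co-NP: recognizing completely $Q_0$-matrices is $\Pi_2^p$-complete, even among semimonotone star matrices. We also show that solving LCP$(q,A)$ is NP-hard when $A$ is known to be a semimonotone, completely $Q_0$, $Q$-matrix.\\

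\NI{\bf Keywords:} Linear complementarity problem, completely $Q_0$-matrix, copositive matrix, semimonotone star matrix, Lemke's algorithm, polynomial hierarchy.\\

\NI{\bf AMS subject classifications:} 90C33, 15B48, 68Q17.
\end{abstract}

\section{Introduction}

Cottle \cite{cottle} proved in 1980 that all principal submatrices of a matrix are $Q$-matrices exactly when the matrix is strictly semimonotone. The corresponding question for $Q_0$ goes back to the same paper and has been answered only in special cases. Fredricksen, Watson and Murty \cite{fwm} treated matrices of order less than four. Murthy and Parthasarathy \cite{mp} characterized the nonnegative and the symmetric semimonotone $Q_0$-matrices. Aganagi\'c and Cottle \cite{ac} characterized $P_0\cap Q_0$, and the recent proof of Stone's conjecture by Miri and Effati \cite{me} extends their result to fully semimonotone matrices. To our knowledge the question has remained open both for copositive and for semimonotone matrices.

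For these two classes the known conditions are sufficient ones. They include Eaves's class $L$ \cite{eaves}, Doverspike's condition on strongly degenerate cones \cite{dov}, and Gowda's copositive star property \cite{gowda}. Jana, Das and Sinha \cite{jds} carried the star property over to semimonotone matrices. They introduced the class $E_0^s$, its hereditary version $\bar E_0^s$, and a subclass $\tilde E_0^s$ contained in $L$. None of these conditions is necessary for a single matrix to be $Q_0$. Each of them forces a $Q$-matrix to be $R_0$, whereas there are semimonotone \cite{jp} and even copositive \cite{mpr} $Q$-matrices outside $R_0$, contrary to a conjecture of Pang \cite{pang}.

For $A\in R^{n\times n}$ and $q\in R^n$, the {\it linear complementarity problem} LCP$(q,A)$ asks for $z\in R^n$ with
\begin{equation}\label{feas}
z\ge 0,\qquad w=q+Az\ge 0,
\end{equation}
\begin{equation}
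z^Tw=0.
\end{equation}
We ask whether a condition of star type becomes necessary once the $Q_0$-property is required of every principal submatrix. For copositive matrices and for $\bar E_0^s$ it does (Theorem \ref{char}), and in the copositive case the condition is that every principal submatrix is an $L$-matrix (Theorem \ref{copL}). For general semimonotone matrices it does not. There the recognition problem is $\Pi_2^p$-complete (Theorem \ref{hard}), although Cottle's theorem places the recognition of completely $Q$-matrices in co-NP. Thus, unless NP $=$ co-NP, his theorem has no analogue for $Q_0$ in which failure is witnessed by a short certificate.

Section 2 collects notation and known results. Section 3 introduces sign star matrices and analyses the minimal matrices that fail to be sign star. The characterizations are proved in Section 4. Section 5 constructs semimonotone completely $Q_0$-matrices of a different kind, and Section 6 uses them to prove the hardness results. Section 7 works out an example of order six.

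\section{Preliminaries}

For $\al,\beta\subseteq\{1,\dots,n\}$, we write $A_{\al\beta}$ for the submatrix with rows $\al$ and columns $\beta$, and $\bar\al$ for the complement of $\al$. The support of $x$ is $\supp x=\{i:x_i\ne0\}$. The vector of ones is $e$, the $i$th unit vector is $e_i$, and $e_\beta=\sum_{i\in\beta}e_i$. We put $x^+=\max(x,0)$ and $x^-=(-x)^+$. The solution set of LCP$(q,A)$ is $\SOL(q,A)$. The problem is {\it feasible} if (\ref{feas}) has a solution, and {\it strictly feasible} if it has one with $w>0$.

The {\it complementary cone} $C_\eta$ consists of those $q$ for which (\ref{feas}) has a solution with $z_{\bar\eta}=0$ and $w_\eta=0$. It is closed, and it has interior points exactly when $A_{\eta\eta}$ is nonsingular or $\eta=\emptyset$.

\medskip
A matrix $A\in R^{n\times n}$ is called

\NI $-$ {\it copositive} if $x^TAx\ge0$ for all $x\ge0$.\\
$-$ {\it semimonotone} ($E_0$) if each $0\ne x\ge0$ has $(Ax)_i\ge0$ for some $i\in\supp x$.\\
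$-$ {\it strictly semimonotone} if the same holds with $(Ax)_i>0$.\\
$-$ {\it semimonotone star} ($E_0^s$) if $A\in E_0$ and $A^Tx\le0$ for all $x\in\SOL(0,A)$.\\
$-$ an {\it $L$-matrix} if $A\in E_0$ and each nonzero $x\in\SOL(0,A)$ admits $0\ne y\ge0$ with $\supp y\subseteq\supp x$, $A^Ty\le0$ and $\supp A^Ty\subseteq\supp Ax$.\\
$-$ an {\it $\tilde E_0^s$-matrix} if the preceding condition holds with $y=x$.\\
$-$ an {\it $R_0$-matrix} if $\SOL(0,A)=\{0\}$.\\
$-$ a {\it $Q$-matrix} if LCP$(q,A)$ is solvable for all $q$.\\
$-$ a {\it $Q_0$-matrix} if LCP$(q,A)$ is solvable whenever it is feasible.\\
$-$ {\it completely $Q_0$} ($\bar Q_0$) if every principal submatrix, including $A$, is in $Q_0$.\\
$-$ {\it completely semimonotone star} ($\bar E_0^s$) if every principal submatrix is in $E_0^s$.

\medskip
If $A$ is copositive, $v\ge0$ and $v^TAv=0$, then $v$ minimizes the quadratic form on the orthant, so
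\begin{equation}\label{kkt}
Av+A^Tv\ge0.
\end{equation}
Lemke's algorithm {\it processes} LCP$(q,A)$ if it finds a solution whenever the problem is feasible. We use the following known results.

\begin{theorem}[Ville; see \cite{cps}]\label{ville}
For a real matrix $M$, exactly one of the systems $\{Mu>0,\ u\ge0\}$ and $\{M^Ty\le0,\ 0\ne y\ge0\}$ is solvable.
\end{theorem}

\begin{theorem}[\cite{cottle}]\label{cot}
A matrix is strictly semimonotone if and only if all its principal submatrices are $Q$-matrices.
\end{theorem}

\begin{theorem}[\cite{eaves}]\label{eav}
$L\subseteq Q_0$.
\end{theorem}

\begin{theorem}[{\cite{eaves}, \cite[Section 4.4]{cps}}]\label{lemke}
Let $A\in E_0$ and $d>0$. Lemke's algorithm, with covering vector $d$ and lexicographic degeneracy resolution, either solves LCP$(q,A)$ or ends on a ray contained in $\SOL(q+z_0d,A)$ for some $z_0>0$.
\end{theorem}

\begin{theorem}[\cite{stock,wrath}]\label{qsat}
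Given a formula $\varphi(\xi,\zeta)$ in conjunctive normal form with three literals per clause, it is $\Pi_2^p$-complete to decide whether $\forall\xi\,\exists\zeta\,\varphi(\xi,\zeta)$.
\end{theorem}

\section{Some properties of sign star matrices}

The star property uses the vector $x$ itself as a dual vector. We allow any nonnegative dual vector that reverses the signs of $Ax$.

\begin{defn}
$A$ is a {\it sign star matrix} if, for all disjoint index sets $\al\ne\emptyset$ and $\beta$, solvability of
\begin{equation}\label{prim}
A_{\al\al}x\le0,\qquad A_{\beta\al}x\ge0,\qquad 0\ne x\ge0
\end{equation}
implies solvability of
\begin{equation}\label{dual}
y^TA_{\al\al}\ge0,\qquad y^TA_{\al\beta}\le0,\qquad 0\ne y\ge0.
\end{equation}
\end{defn}

The property passes to principal submatrices. It also passes from $A$ to $A+D$ for every nonnegative diagonal $D$, because adding $D$ shrinks the solution set of (\ref{prim}) and enlarges that of (\ref{dual}).

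Apply Theorem \ref{ville} to $[-A_{\al\al},A_{\al\beta}]$. It shows that $A$ fails to be sign star exactly when it has an {\it obstruction} $(\al,\beta,x,p)$. This consists of disjoint sets $\al,\beta$ and vectors $x,p\in R^n$ such that
\begin{align}
&0\ne x\ge0,\quad \supp x\subseteq\al,\quad (Ax)_\al\le0,\quad (Ax)_\beta\ge0,\label{obx}\\
&\supp p\subseteq\al\cup\beta,\quad p_\al\le0,\quad p_\beta\ge0,\quad (Ap)_\al>0.\label{obp}
\end{align}

\begin{remk}\label{free}
To exhibit an obstruction one need not check the signs of $p$ on $\supp x$, since $p$ may be replaced by $p-Tx$ with $T$ large.
\end{remk}

An obstruction with $\beta=\emptyset$ exists if and only if $A\notin E_0$. Indeed, if one exists then $-p$ violates semimonotonicity, and a violating vector $x$ gives the obstruction $(\supp x,\emptyset,x,-x)$. Hence sign star matrices are semimonotone.

\begin{examp}
Let
$$A_1=\begin{bmatrix}0&-1&0\\0&1&1\\0&0&1\end{bmatrix},\qquad
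A_2=\begin{bmatrix}0&0&0\\0&0&1\\1&-1&1\end{bmatrix}.$$
The matrix $A_1$ is semimonotone, and the homogeneous problems of its principal submatrices are solved only by multiples of $e_1$. Thus $A_1\in\bar E_0^s$. It has the obstruction $(\{1,2\},\{3\},e_1,(0,-1,2)^T)$, and LCP$(-e_2,A_1)$ is feasible but not solvable.

The matrix $A_2$ is copositive. It is sign star: take $y=e_1$ if $1\in\al$; otherwise (\ref{obx}) forces $x$ to be a multiple of $e_2$ and $3\notin\beta$, so $y=e_2$ works. The vector $(1,1,0)^T$ shows that $A_2\notin E_0^s$.
\end{examp}

The sufficiency of the sign star property follows from the classical ray argument of \cite{eaves,dov,ac}. The property itself is a hereditary, pivot-free relative of the condition used in \cite{ac} for $P_0$-matrices.

\begin{theorem}\label{suff}
Let $A$ be a sign star matrix. Then $\SOL(q,A)$ is bounded whenever LCP$(q,A)$ is strictly feasible. Lemke's algorithm processes LCP$(q,A)$ for every $q$ and every positive covering vector, and $A\in\bar Q_0$.
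\end{theorem}

\begin{proof}
Let $u\ge0$ and $q+Au>0$, and suppose $\SOL(q,A)$ is unbounded. For some $\eta$, the polyhedron defined by (\ref{feas}), $z_{\bar\eta}=0$ and $w_\eta=0$ then has a point $z$ and a recession direction $x\ne0$. We have $x\ge0$, $\supp x\subseteq\eta$, $Ax\ge0$ and $(Ax)_\eta=0$. The vector $p=u-z$ satisfies $(Ap)_\eta>0$ and $p_{\bar\eta}\ge0$. Put $\al=\supp x\cup\{i:p_i<0\}\subseteq\eta$ and $\beta=\bar\al$. By Remark \ref{free} we obtain an obstruction, a contradiction.

If LCP$(q,A)$ is feasible, then LCP$(q+z_0d,A)$ is strictly feasible for $z_0>0$. So the ray in Theorem \ref{lemke} cannot occur. The same argument applies to every principal submatrix.
\end{proof}

For necessity we study minimal failures. Call $A$ {\it critical} if it is semimonotone and not sign star, while all its proper principal submatrices are sign star. An obstruction of a critical matrix has $\beta=\bar\al\ne\emptyset$. Fix one, choosing $x$ with minimal support among the solutions of (\ref{obx}) for this $\al$ and $\beta$. Put
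$$\sigma=\supp x,\qquad \rho=\al\setminus\sigma,\qquad V=\{v\in R^n:(Av)_\al=0\}.$$

\begin{lemma}\label{crit}
Let $A$ be critical.
\begin{enumerate}
\item[(a)] If $u\in R^n$ and $(Au)_\al\ge0$, then $u_\beta\ge0$ and $u_\rho\le0$. In particular every $v\in V$ is supported in $\sigma$.
\item[(b)] Suppose $\supp v\subseteq\sigma$, $(Av)_\al\ge0$, $(Av)_\beta\le0$, and $v$ has a positive entry. Then $v$ is a positive multiple of $x$ and $Av=0$.
\item[(c)] For each $k\in\beta$, the map $v\mapsto(Av)_{\beta\setminus\{k\}}$ takes $V$ onto $R^{\beta\setminus\{k\}}$. Its kernel is spanned by a vector $x^k$ with $x^k_\sigma>0$ and $(Ax^k)_k\ge0$. Thus $x^k\in\SOL(0,A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The convex set $\Omega=\{u:(Au)_\al>0\}$ meets the cone $O=\{u:u_\beta\ge0,\ u_\rho\le0\}$ at $p$. Suppose $u\in\Omega\cap O$ has $u_j=0$ for some $j\in\beta\cup\rho$. By Remark \ref{free}, $x$ and $u$ then give an obstruction on the sets $\al\setminus\{j\}$ and $\beta\setminus\{j\}$, contrary to criticality. So $\Omega$ misses the boundary of $O$, and hence $\Omega\subseteq O$. If $(Au)_\al\ge0$, apply this to $u+\varepsilon p$ and let $\varepsilon\downarrow0$.

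(b) Let $\lambda>0$ be largest with $x-\lambda v\ge0$. This vector satisfies the inequalities in (\ref{obx}) and has smaller support than $x$, so it is zero. The sign conditions on $Ax$ and $Av$ are opposite, which gives $Av=0$.

(c) Let $v\ne0$ lie in the kernel, with its sign chosen so that $(Av)_k\le0$. If $v$ has a positive entry, then $v_\sigma>0$ and $Av=0$ by (b). Otherwise $-v$ solves (\ref{obx}), and $-v_\sigma>0$ by minimality. In both cases $v$ or $-v$ has the properties claimed for $x^k$. No nonzero kernel vector vanishes at an index of $\sigma$, so the kernel has dimension at most one. Since $\dim V\ge n-|\al|=|\beta|$, it has dimension exactly one and the map is onto.
\end{proof}

The next proof makes $q_\beta$ large, a device that also appears in \cite{me}.

\begin{lemma}\label{far}
Let $A$ be critical and $A\in Q_0$. Then there is $z\ge0$ with
\begin{equation}\label{z}
(Az)_\beta=-e,\qquad (Az)_\al\ge0,\qquad z_\al^T(Az)_\al=0,\qquad z_\rho=0,
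\end{equation}
such that $z_\beta$ has both a positive entry and a zero entry.
\end{lemma}

\begin{proof}
As $A\in Q_0$, the union of the complementary cones is convex and has interior points. It therefore equals the union of those cones that have interior points.

For $T=1,2,\dots$ put $q^T=Te_\beta-Ae_\beta$, where the superscript is an index. The vector $e_\beta$ is feasible for LCP$(q^T,A)$. Every feasible $u$ has $(A(u-e_\beta))_\al\ge0$, so $u_\beta\ge e$ by Lemma \ref{crit}(a). Hence there is $\eta\supseteq\beta$, with $A_{\eta\eta}$ nonsingular, such that $q^T\in C_\eta$ for infinitely many $T$. Dividing by $T$ and passing to the limit gives $e_\beta\in C_\eta$. Thus some $z\ge0$ satisfies
$$\supp z\subseteq\eta,\qquad e_\beta+Az\ge0,\qquad (e_\beta+Az)_\eta=0.$$
Together with Lemma \ref{crit}(a) this proves (\ref{z}). If $z_\beta=0$, Lemma \ref{crit}(b) would give $Az=0$. So $z_\beta\ne0$.

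If $\eta=\{1,\dots,n\}$, then $z\in V$ and hence $z_\beta=0$. So $\eta$ is a proper subset. Suppose now that $z_\beta>0$. By nonsingularity there is $p'$ supported in $\eta$ with $(Ap')_\eta>0$. Put
$$\beta'=\{i\in\eta:z_i=0,\ p'_i>0\},\qquad \al'=\eta\setminus\beta'.$$
Then $\beta'\subseteq\al\cap\eta$, so $(Az)_{\beta'}=0$, and also $(Az)_{\al'}\le0$. By Remark \ref{free}, $z$ and $p'$ give an obstruction of $A_{\eta\eta}$. This contradicts criticality.
\end{proof}

\section{Completely $Q_0$-matrices under copositivity and the $\bar E_0^s$-property}

\begin{theorem}\label{char}
Let $A$ be copositive or completely semimonotone star. The following are equivalent.
\begin{enumerate}
\item[(i)] $A$ is completely $Q_0$.
\item[(ii)] $A$ is a sign star matrix.
\item[(iii)] Lemke's algorithm processes LCP$(q,A_{\gamma\gamma})$ for every $\gamma$, every $q$ and every positive covering vector.
\end{enumerate}
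\end{theorem}

\begin{proof}
Theorem \ref{suff} gives (ii) $\Rightarrow$ (iii), and (iii) $\Rightarrow$ (i) is clear. Suppose (i) holds and (ii) fails. The hypotheses pass to principal submatrices, so we may assume that $A$ is critical. Take $z$ from Lemma \ref{far}.

\smallskip
\NI Case I: $A$ is copositive. By (\ref{z}), $z^TAz=-e^Tz_\beta<0$, a contradiction.

\smallskip
\NI Case II: $A\in\bar E_0^s$. Choose $k\in\beta$ with $z_k=0$. Since $x^k\in\SOL(0,A)$, the star property gives $A^Tx^k\le0$, so $(x^k)^TAz\le0$. But $x^k$ is positive on its support $\sigma$ and $(Az)_\sigma\ge0$. Hence $(Az)_\sigma=0$.

By Lemma \ref{crit}(c) there is $v\in V$ with $(Av)_{\beta\setminus\{k\}}=e$. After adding a multiple of $x^k$ we have $v_\sigma>0$. Put $u=z+v\ge0$ and $\gamma=\supp u$. Then
$$\supp z\subseteq\gamma\subseteq\sigma\cup(\beta\setminus\{k\}),\qquad (Au)_\gamma=0.$$
The star property of $A_{\gamma\gamma}$ gives $(A^Tu)_\gamma\le0$. As $u^TAu=0$ and $u_\gamma>0$, we get $(A^Tu)_\gamma=0$, and so $u^TAz=0$. On the other hand $(Az)_\sigma=0$, $(Az)_\beta=-e$ and $u_\beta=z_\beta$ give $u^TAz=-e^Tz_\beta<0$. This is a contradiction.
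\end{proof}

For copositive matrices we obtain a converse to Eaves's theorem.

\begin{theorem}\label{copL}
A copositive matrix is completely $Q_0$ if and only if each of its principal submatrices is an $L$-matrix.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{eav}. By Theorem \ref{char}, it remains to show that a copositive sign star matrix $A$ is in $L$. By induction on the order, its proper principal submatrices are in $L$.

Suppose the condition defining $L$ fails at $0\ne x\in\SOL(0,A)$. Put $\sigma=\supp x$ and $Z=\{i:(Ax)_i=0\}\supseteq\sigma$. Theorem \ref{ville}, applied to $[A_{\sigma\cdot},-A_{\sigma Z}]$, gives $p$ with $(Ap)_\sigma>0$ and $p_{\bar Z}\ge0$. Let $J=\{j\notin\sigma:p_j<0\}$, so that $J\subseteq Z$.

For $j\in J$, the submatrix omitting index $j$ is in $L$. So there is $0\ne y^j\ge0$, supported in $\sigma$, such that for every $i\ne j$ we have $(A^Ty^j)_i\le0$, with equality when $i\in Z$. Therefore
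$$0<(y^j)^TAp\le p_j(A^Ty^j)_j,$$
and $(A^Ty^j)_j<0$. The vector $v=\sum_{j\in J}y^j\ge0$ is thus supported in $\sigma$ and has $(A^Tv)_\sigma=0$ and $(A^Tv)_J<0$. In particular $v^TAv=0$, and (\ref{kkt}) yields $(Av)_\sigma\ge0$ and $(Av)_J>0$.

For large $T$, the vector $A(p+Tv)$ is positive on $\al=\sigma\cup J$. By Remark \ref{free}, $x$ and $p+Tv$ give an obstruction with $\beta=\bar\al$, a contradiction.
\end{proof}

For an arbitrary semimonotone matrix, the sign star property has the following exact meaning.

\begin{theorem}\label{robust}
For $A\in E_0$ the following are equivalent.
\begin{enumerate}
\item[(i)] $A$ is a sign star matrix.
\item[(ii)] $A+D\in\bar Q_0$ for every nonnegative diagonal matrix $D$.
\item[(iii)] Every strictly feasible LCP$(q,A_{\gamma\gamma})$ has a bounded solution set.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{suff}, (i) implies (ii) and (iii). It suffices to show that both fail when $A$ is critical.

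Consider the polyhedral cone $\{v\ge0:(Av)_\al\ge0,\ (Av)_\beta\le0\}$. By Lemma \ref{crit}(a),(b), a member with $v_\beta=0$ has $Av=0$. The cone is finitely generated, so there is $T>0$ with $-e^T(Av)_\beta\le Te^Tv_\beta$ throughout it. The matrix $A'=A+T\operatorname{diag}(e_\beta)$ is critical, with the same obstruction. If $A'\in Q_0$, Lemma \ref{far} gives a member $z$ of the cone with $(Az)_\beta=-e-Tz_\beta$. This contradicts the choice of $T$, so (ii) fails.

Next put $q=Te_\beta-Ap^-$ with $T$ large. Then $q+Ap^+=Te_\beta+Ap>0$. For $k\in\beta$ and all $\lambda\ge0$ we have $p^-+\lambda x^k\in\SOL(q,A)$. So (iii) fails.
\end{proof}

\section{Completely $Q_0$-matrices built from networks}

We now construct semimonotone matrices whose problems are solvable by the intermediate value theorem. We use the standard encoding of a circuit of maximum gates by a triangular LCP; see for example \cite{mehta}.

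\begin{defn}
A {\it network} consists of gates $v_1,\dots,v_N$, a linear form $F_j(s,t,v_1,\dots,v_{j-1})$ for each gate, and a linear output form $g(s,t,v_1,\dots,v_N)$. A {\it setting} gives each gate a real {\it bias} $b_j$ and declares some of the gates {\it deleted}. For an input $(s,t)$, gate $j$ has {\it argument} $F_j-b_j$ and value
$$v_j=(F_j-b_j)^+\ \text{ if it is not deleted},\qquad v_j=F_j-b_j\ \text{ if it is deleted}.$$
The resulting output is written $g(s,t)$.
\end{defn}

Solving $v_j=F_j+u_j$ recursively expresses the gates and the output as linear functions $\hat v(s,t,u)$ and $\hat g(s,t,u)$. The map $u\mapsto\hat v(0,0,u)$ is lower triangular with unit diagonal. Under a setting, put $u_j=v_j-F_j+b_j$. Then $v=\hat v(s,t,u-b)$, and the gate rules are equivalent to
\begin{equation}\label{gate}
u_j\ge0,\ \ v_j\ge0,\ \ u_jv_j=0\quad(j\text{ not deleted}),\qquad u_j=0\quad(j\text{ deleted}).
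\end{equation}
So deleting a gate corresponds to deleting a row and column of an LCP.

\begin{defn}
A network is {\it coercive} if $\hat g(0,t,u)>0$ whenever $t>0$, $u\ge0$ and $u_j\hat v_j(0,t,u)\le0$ for all $j$. It is {\it descending} if, for every setting and every $s\ge0$, there is $t\ge0$ with $g(s,t)\le g(0,0)-s$.
\end{defn}

\begin{examp}\label{H0}
Let $H_0$ have one gate, with form $t-s$, and output $h=s-2t+3v_1$. Then $\hat h=t-2s+3u_1$, so $H_0$ is coercive. Every setting has $h(s,s)=h(0,0)-s$, so $H_0$ is descending. With zero bias and no deletion,
$$h(s,t)=\max(s-2t,\ t-2s).$$
This function satisfies $h(s,t)\ge\max(-s,-t)$, and $h(s,0)=s$ for $s\ge0$.
\end{examp}

Let $G$ and $H$ be networks, with associated functions $(\hat v,\hat g)$ and $(\hat v',\hat h)$. Define the square matrix $A=A(G,H)$ by
\begin{equation}\label{AGH}
A\begin{bmatrix}z_1\\z_2\\z_3\\z_4\\u\\u'\end{bmatrix}=
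\begin{bmatrix}z_3\\z_4\\-z_1+\hat h(z_2,z_3,u')\\-z_2+\hat g(z_1,z_4,u)\\ \hat v(z_1,z_4,u)\\ \hat v'(z_2,z_3,u')\end{bmatrix}.
\end{equation}
The construction is symmetric under the exchange $1\leftrightarrow2$, $3\leftrightarrow4$, $G\leftrightarrow H$.

\begin{theorem}\label{host}
Let $G$ and $H$ be coercive, and let $A=A(G,H)$.
\begin{enumerate}
\item[(a)] $A\in E_0$, and each principal submatrix omitting one of the indices $1,2,3,4$ is sign star.
\item[(b)] If $G$ and $H$ are descending, then $A\in Q\cap\bar Q_0$.
\item[(c)] Let $H=H_0$. Suppose that some setting of $G$ without deletions and some $a>0$ satisfy
\begin{equation}\label{bad}
g(0,0)=0,\qquad g(s,0)\ge s\ \ (s\ge0),\qquad g(a,t)\ge0\ \ (t\ge0).
\end{equation}
Then $A\notin Q_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $0\ne x\ge0$ satisfy $x_i(Ax)_i\le0$ for all $i$. We claim that
\begin{equation}\label{claim}
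x_2=0\ \Longrightarrow\ x_1>0\text{ and }(Ax)_3<0.
\end{equation}
Let $x_2=0$. If $x_1>0$, row 1 gives $x_3=0$. If $x_1=0$, row 3 and the coercivity of $H$ give $x_3=0$. So both inputs of $H$ vanish. Then the part $u'$ of $x$ vanishes, since its first positive entry would have $\hat v'_j=u'_j>0$. Hence $(Ax)_3=-x_1$. If $x_1$ were also zero, the symmetric argument would give $x=0$. This proves (\ref{claim}).

Thus $x_1+x_2>0$ for every such $x$. Rows 1 and 2 of $A$ are nonnegative, so $A\in E_0$.

Now let $(\al,\beta,x)$ satisfy (\ref{obx}), where $\al\cup\beta$ omits 2 or 4. If $x_2>0$, then 4 is omitted and $y=e_2$ solves (\ref{dual}). If $x_2=0$, then $1\in\al$ and $3\notin\beta$ by (\ref{claim}), and $y=e_1$ solves (\ref{dual}). The case where 1 or 3 is omitted is symmetric.

\smallskip
For (b) and (c) we need two facts about a principal submatrix $A'$ containing the indices $1,2,3,4$.

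First, removing 1 and 2 from $A'$ leaves a strictly semimonotone matrix, by (\ref{claim}). By Theorem \ref{cot} that matrix maps some nonnegative vector, and hence some positive vector, to a positive vector. Padding with zeros gives
\begin{equation}\label{Smat}
z^\circ\ge0,\qquad z^\circ_1=z^\circ_2=0,\qquad A'z^\circ>0.
\end{equation}

Second, consider LCP$(q,A')$ with $q_1,q_2<0$. Put
$$s=z_1,\qquad s'=z_2,\qquad t'=w_1=q_1+z_3,\qquad t=w_2=q_2+z_4.$$
Feasibility forces $z_3,z_4>0$, so a solution has $w_3=w_4=0$. Since $\hat v(0,0,\cdot)$ is invertible, the slacks in the gate rows of $G$ can be written as components of $\hat v(s,t,u-b)$, for a vector $b$ depending only on $q$. The same holds for $H$. By (\ref{gate}), the conditions on these rows say that $G$ and $H$ are evaluated under fixed settings, in which the gates absent from $A'$ are deleted. Hence LCP$(q,A')$ is equivalent to
\begin{equation}\label{red}
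\begin{gathered}
s=a+h(s',t')-h(0,0),\qquad s'=a'+g(s,t)-g(0,0),\\
s,s',t,t'\ge0,\qquad st'=s't=0,
\end{gathered}
\end{equation}
for constants $a,a'$. Conversely, any biases and any $a,a'$ arise in this way: take $q_1=q_2=-1$, choose the gate entries of $q$ to produce the biases, and then choose $q_3,q_4$.

\smallskip
(b) By (a) and Theorem \ref{suff}, it suffices to show that each such $A'$ is a $Q$-matrix. Suppose $q_1\ge0$. The subproblem omitting index 1 is feasible by (\ref{Smat}), and hence solvable by (a). Its solution extends by $z_1=0$, because $w_1=q_1+z_3\ge0$. The case $q_2\ge0$ is symmetric.

It remains to solve (\ref{red}). The output of $G$ is continuous and positively homogeneous in $(s,t,b)$. So, as $t\to\infty$, $g(s,t)/t$ tends to the output at $(0,1)$ with zero biases and the same deletions. This limit is positive by (\ref{gate}) and coercivity. Since $G$ is descending, for each $s\ge0$ the function $t\mapsto g(s,t)-g(0,0)$ takes every value in $[-s,\infty)$ on $t\ge0$. The same holds for $h$.

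By symmetry assume $a\ge a'$. If $a\le0$, take $s=s'=0$ and choose $t,t'$ to satisfy the two equations. If $a>0$, take $s=a$ and $s'=t'=0$, and choose $t$ with $g(a,t)-g(0,0)=-a'\ge-a$.

\smallskip
(c) Take $A'=A$, the given setting of $G$, zero bias in $H_0$, the given $a$, and $a'=a/2$. The corresponding problem is feasible by (\ref{Smat}). Suppose (\ref{red}) has a solution.

If $s=0$, then $0=a+h(s',t')\ge a-s'$. So $s'\ge a$ and $t=0$, and the second equation gives $s'=a/2$, a contradiction.

If $s>0$, then $t'=0$ and $s=a+s'$. For $s'=0$ the second equation reads $0=a/2+g(a,t)$, contrary to (\ref{bad}). For $s'>0$ we have $t=0$ and $s'\ge a/2+s>s'$, again a contradiction.
\end{proof}

\section{Complexity of recognizing completely $Q_0$-matrices}

Let $\varphi(\xi,\zeta)$ be as in Theorem \ref{qsat}, with $\xi\in\{\pm1\}^k$ and $\zeta\in\{\pm1\}^m$. Call $\varphi$ {\it true} if $\forall\xi\,\exists\zeta\,\varphi(\xi,\zeta)$, and {\it false} otherwise. We build a coercive network that is descending when $\varphi$ is true and satisfies (\ref{bad}) when $\varphi$ is false. The difficulty is that a setting may corrupt or delete any gate, including the gates meant to detect corruption.

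Two bounds, both immediate by induction, control the constants. Suppose the absolute values of the coefficients of each form sum to at most $K\ge1$.

\NI $-$ If each input and bias changes by at most $\delta$, then gate $j$ changes by at most $(K+1)^j\delta$.\\
$-$ With nonnegative biases and no deletions, gate $j$ is at most $K^j$ times the largest absolute value of an input.

\NI Consequently all constants chosen below can be taken to be integers computable in polynomial time.

We first encode $\varphi$ by a piecewise linear function of $(\nu,\tau,\omega)\in R\times R\times R^k$, using the familiar iterated tent map. Put
$$r_1=\tau-3\nu,\qquad r_{j+1}=2|r_j|-\nu.$$
For $\epsilon=\pm1$, give the literal ``$\xi_i=\epsilon$'' the cost $-\nu-2\epsilon\omega_i$, and the literal ``$\zeta_j=\epsilon$'' the cost $\nu-2^{m+1}\epsilon r_j$. Let $\Gamma(\nu,\tau,\omega)$ be the maximum, over the clauses, of the least cost of a literal in the clause.

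\begin{lemma}\label{tent}
Let $\nu>0$ and $\xi\in\{\pm1\}^k$.
\begin{enumerate}
\item[(a)] If $\varphi(\xi,\cdot)$ is satisfiable, there is $\tau\in[2\nu,4\nu]$ such that $\Gamma(\nu,\tau,\omega)\le-\nu$ whenever $\xi_i\omega_i\ge0$ for all $i$.
\item[(b)] Otherwise $\Gamma(\nu,\tau,\nu\xi)\ge\nu$ for all $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta$ satisfy $\varphi(\xi,\cdot)$. Set $r_{m+1}=0$, then $r_j=\zeta_j(\nu+r_{j+1})/2$ for $j=m,\dots,1$, and $\tau=r_1+3\nu$. By downward induction $|r_j|<\nu$, and both $|r_j|$ and $\nu-|r_j|$ are at least $(\nu-|r_{j+1}|)/2$. So these numbers obey the forward recursion, $\tau\in[2\nu,4\nu]$, and $\zeta_jr_j\ge2^{-m}\nu$. Every literal satisfied by $(\xi,\zeta)$ therefore costs at most $-\nu$.

(b) Choose $\zeta$ with $\zeta_jr_j\ge0$ for all $j$. Some clause is violated by $(\xi,\zeta)$, and each of its literals costs at least $\nu$.
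\end{proof}

Absolute values, maxima and minima can be expressed through positive parts. So there are polynomially many integer linear forms $\Lambda_j(\nu,\tau,\omega,y_1,\dots,y_{j-1})$, $1\le j\le l+1$, such that $\Gamma=\Lambda_{l+1}$ when $y_j=\Lambda_j^+$ for $j\le l$. We may assume $l\ge1$. Let $K\ge1$ bound the absolute coefficient sums of these forms, and put $\kappa_j=(4K)^j$ and $\kappa=\kappa_{l+1}$.

Consider the following gates, in the order listed. For now their only input is $t$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
gate & $c_1$ & $c_2$ & $c_3$ & $d_i\ (i\le k)$ & $f$ & $y_j\ (j\le l)$\\
\hline
form & $t$ & $2c_1-t$ & $2c_2-t$ & $c_2$ & $t-2c_1$ & $\Lambda_j+\kappa_jf$\\
\hline
\end{tabular}
\end{center}
In the forms $\Lambda_j$ we substitute
$$\nu=c_2-c_3,\qquad\tau=c_3,\qquad\omega_i=d_i-c_3.$$
We also call these gates $v_1,\dots,v_N$ and their forms $F_1,\dots,F_N$. Define the linear form
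$$\mu=\sum(F_j-v_j),\quad\text{summed over the gates }f,y_1,\dots,y_l.$$
Without deletions, each summand equals $\min(F_j,b_j)$. The gate $f$ is a pulse that occurs before the search over $\tau$ begins, and during the pulse $\mu$ measures the biases of the $y_j$.

Choose $B\ge1$ such that, for nonnegative biases, no deletions and $t\ge0$,
\begin{equation}\label{B}
\sum_{j=1}^Nv_j\le Bt,\qquad t-c_1-\kappa\mu\le Bt/2.
\end{equation}
Define four linear forms in $(t,v)$:
$$\ell_1=\tau-4\nu,\qquad \ell_2=2\nu-\tau,\qquad \ell_3=\Lambda_{l+1}-\kappa f,\qquad \ell_4=t-c_1-\kappa\mu-Bc_2.$$

\begin{lemma}\label{test}
Suppose no gate is deleted. Here $b_1$ is the bias of $c_1$.
\begin{enumerate}
\item[(a)] If $\varphi$ is true, then for every $b\ge0$ there is $t^*\ge3b_1/2$ at which $\ell_1,\dots,\ell_4$ are all nonpositive.
\item[(b)] If $\varphi$ is false, there is $b^0\ge0$ with $b^0_1=1$ for which $\max_i\ell_i\ge1/(2B)$ at every $t\ge1$.
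\end{enumerate}
\end{lemma}

\begin{proof}
For $b\ge0$ and $t\ge0$ we have $c_i=(t-\theta_i)^+$, where
$$\theta_1=b_1,\qquad\theta_2=2\theta_1+b_2,\qquad\theta_3=2\theta_2+b_3.$$

(a) Let $\bar b$ be the largest bias among the gates $y_j$.

\smallskip
\NI Case I: $\kappa\bar b\ge\theta_1$. Take $t^*=3\theta_1/2\le\theta_2$. Then $c_2$, $c_3$ and all $d_i$ vanish. So $\nu,\tau,\omega$ vanish and $\ell_1=\ell_2=0$. The form of $f$ equals $\theta_1/2$, so $0\le f\le\theta_1/2$. Induction on $j$ gives
$$|\Lambda_j|\le2K\kappa_{j-1}f=\kappa_jf/2,\qquad 0\le y_j\le2\kappa_jf.$$
The first bound, for $j=l+1$, shows that $\ell_3\le0$. It also shows that the form of each $y_j$ is at least $f$. Hence
$$\mu\ge(\theta_1/2-f)+\min(f,\bar b)\ge\min(\theta_1/2,\bar b)\ge\theta_1/\kappa.$$
Since $t^*-c_1=\theta_1$, we get $\ell_4\le0$.

\smallskip
\NI Case II: $\kappa\bar b<\theta_1$. For $t\ge\theta_3$ we have $f=0$ and $\tau=t-\theta_3$, while $\nu=\theta_3-\theta_2\ge2\theta_1>0$ is constant. If $d_i$ has bias $\delta_i$, then $\omega_i=(\tau+\nu-\delta_i)^+-\tau$. Put $\xi_i=1$ if $\delta_i\le\nu$, and $\xi_i=-1$ otherwise. Then $\xi_i\omega_i\ge0$ for all $t\ge\theta_3$.

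Take $\tau$ from Lemma \ref{tent}(a) and put $t^*=\theta_3+\tau$. Then $\ell_1,\ell_2\le0$. Comparing the gates $y_j$ with their values at zero bias gives
$$\ell_3\le\Gamma(\nu,\tau,\omega)+K(K+1)^l\,\bar b\le-\nu+\kappa\bar b\le0.$$
Finally $t^*\ge2\theta_2$ gives $c_2\ge t^*/2$, so $\ell_4\le0$ by (\ref{B}).

\smallskip
(b) Let $\varphi(\xi,\cdot)$ be unsatisfiable. Give $c_1$ the bias 1, give $d_i$ the bias $2-2\xi_i$, and give all other gates the bias 0. Then $(\theta_1,\theta_2,\theta_3)=(1,2,4)$, $\mu\le0$, $\nu=\min(c_2,2)$ and $\tau=(c_2-2)^+$. Let $t\ge1$.

If $c_2\le1/(2B)$, then $\ell_4\ge1-Bc_2\ge1/2$. If $1/(2B)\le c_2\le4$, then $\tau\le\nu$ and $\ell_2\ge\nu\ge1/(2B)$. If $c_2\ge4$, then $f=0$, $\nu=2$ and $\omega=2\xi$, so $\ell_3=\Gamma(2,\tau,2\xi)\ge2$ by Lemma \ref{tent}(b).
\end{proof}

We now bring in the input $s$, which deals with negative biases and deletions. Let $K'\ge1$ bound the absolute coefficient sums of $F_1,\dots,F_N$, and put $\lambda_j=(2B+1)(4K')^j$. Replace the form of gate $j$ by $F_j+\lambda_js$. The $\ell_i$ remain the same linear forms in $(t,v)$. For every setting and every $s\ge0$:
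\begin{equation}\label{rise}
\text{from input $(0,0)$ to $(s,2s)$, each argument rises by at least $(2B+1)s$.}
\end{equation}
Indeed, by induction $t$ and the gates before $j$ change by at most $2\lambda_{j-1}s$. So $F_j$ changes by at most $\lambda_js/2$, and the argument of gate $j$ rises by an amount between $\lambda_js/2$ and $3\lambda_js/2$.

Choose $M\ge1$ such that, for every setting, every $t$ and every $s\ge0$,
\begin{equation}\label{M}
\text{from input $(0,t)$ to $(s,t+2s)$, each $\ell_i$ changes by at most $(M-1)s$.}
\end{equation}
Put
$$g_i=\ell_i-Ms\ \ (1\le i\le4),\qquad g_5=B(t-3c_1)-\sum_{j=1}^Nv_j,\qquad g_6=s-t.$$
Five more gates compute the maximum of these forms. Let $o_1=g_1$. For $i=2,\dots,6$, add a gate $v_{N+i-1}$ with form $o_{i-1}-g_i$, and let $o_i=g_i+v_{N+i-1}$. The network with output $g=o_6$ is called $G_\varphi$.

\begin{lemma}\label{net}
$G_\varphi$ is coercive. If $\varphi$ is true, then $G_\varphi$ is descending. If $\varphi$ is false, then (\ref{bad}) holds for some setting without deletions and some $a>0$.
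\end{lemma}

\begin{proof}
Let $s=0$, $t>0$, $u\ge0$ and $u_j\hat v_j\le0$ for all $j$. Each $\hat v_j$ is the form of gate $j$ plus $u_j$, so $u_j=0$ whenever that form is nonnegative. It follows in turn that $c_1=c_2=c_3=t$, so $g_1=t$. Also $o_i=o_{i-1}+u_{N+i-1}\ge o_{i-1}$. Hence $\hat g\ge t>0$, and $G_\varphi$ is coercive.

Let $\varphi$ be true, and fix a setting and $s\ge0$. We have $o_i=\max(g_i,\,o_{i-1}-b_{N+i-1})$, or $o_i=o_{i-1}-b_{N+i-1}$ if that gate is deleted. So $g$ is the maximum of a fixed nonempty subfamily of the $g_i$, each shifted by a constant. It suffices to find $t\ge0$ with
\begin{equation}\label{goal}
g_i(s,t)\le g_i(0,0)-s\qquad(1\le i\le6).
\end{equation}

\NI Case I: none of the first $N$ gates is deleted or has a negative bias. These gates vanish at $(0,0)$, so all $g_i(0,0)=0$. Take $t=t^*+2s$, with $t^*$ from Lemma \ref{test}(a). Then (\ref{goal}) holds for $i\le4$ by (\ref{M}), and for $i=6$ because $t\ge2s$. Moreover $c_1\ge t-b_1$, so $t-3c_1\le3b_1-2t\le-4s$. As all $v_j\ge0$, we get $g_5\le-s$.

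\smallskip
\NI Case II: otherwise. Let $j\le N$ be the first gate that is deleted or has a negative bias, and take $t=2s$. Again (\ref{goal}) holds for $i\le4$ by (\ref{M}), and for $i=6$. At $(0,0)$ the gates before $j$ vanish, so gate $j$ equals its argument $-b_j$. By (\ref{rise}) it rises by at least $(2B+1)s$, and none of $v_1,\dots,v_N$ falls. Hence
$$g_5(s,2s)-g_5(0,0)\le2Bs-(2B+1)s=-s.$$
So $G_\varphi$ is descending.

\smallskip
Now let $\varphi$ be false. Take $b^0$ from Lemma \ref{test}(b) and put $a=1/(2BM)$. Use the biases $b_j=b^0_j+\lambda_ja$ for $j\le N$, zero biases for the last five gates, and no deletions. Then $g=\max_ig_i$. All biases are nonnegative, so $g(0,0)=0$. Also $g(s,0)\ge g_6(s,0)=s$.

At the input $(a,t)$, the first $N$ gates take the values they have at $(0,t)$ under the biases $b^0$. For $0\le t\le1$ we have $c_1=0$, so $g_5\ge0$ by (\ref{B}). For $t\ge1$, Lemma \ref{test}(b) gives $g\ge1/(2B)-Ma=0$. This proves (\ref{bad}).
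\end{proof}

\begin{theorem}\label{hard}
Deciding whether a rational matrix is completely $Q_0$ is $\Pi_2^p$-complete. It remains $\Pi_2^p$-hard on semimonotone matrices, and even on $\tilde E_0^s$-matrices.
\end{theorem}

\begin{proof}
The integer matrix $A_\varphi=A(G_\varphi,H_0)$ is computable in polynomial time. By Theorem \ref{host} and Lemma \ref{net}, it is semimonotone and
\begin{equation}\label{gap}
\varphi\text{ true}\ \Longrightarrow\ A_\varphi\in Q\cap\bar Q_0,\qquad
\varphi\text{ false}\ \Longrightarrow\ A_\varphi\notin Q_0.
\end{equation}
Hardness on $E_0$ follows from Theorem \ref{qsat}.

To pass to $\tilde E_0^s$ we use the bordering from \cite[Section 5]{jds}. For $A\in E_0$ of order $n$, let
$$\hat A=\begin{bmatrix}A&e\\-e^T&0\end{bmatrix}.$$
This matrix is semimonotone, and its last row shows that $\SOL(0,\hat A)$ consists of multiples of $e_{n+1}$. Since $\hat A^Te_{n+1}=-\hat Ae_{n+1}\le0$, we have $\hat A\in\tilde E_0^s\subseteq L\subseteq Q_0$. The same applies to each principal submatrix containing the last index. So $\hat A\in\bar Q_0$ if and only if $A\in\bar Q_0$.

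For membership in $\Pi_2^p$, suppose a principal submatrix $A'$ is not in $Q_0$. Consider all hyperplanes spanned by columns of $[I,-A']$. Each open cell of this arrangement is contained in, or disjoint from, any given cone generated by such columns. The feasible right-hand sides form one such cone, with interior points, and the solvable ones form a proper closed subset of it that is a union of such cones. So some open cell consists of vectors $q$ that are feasible and unsolvable.

That cell is defined by strict homogeneous inequalities whose coefficients are, up to sign, minors of $[I,-A']$. Replacing each ``$>0$'' by ``$\ge1$'' and taking a basic solution gives a rational $q$ of polynomial size. Hence $A\notin\bar Q_0$ if and only if there exist a principal submatrix and a feasible $q$ of polynomial size such that $q\notin C_\eta$ for all $\eta$. Each individual test is a linear program.
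\end{proof}

\begin{remk}
An obstruction can be verified by linear programming once $\al$ and $\beta$ are given. So, in the two classes of Theorem \ref{char}, failure of the $\bar Q_0$-property has a short certificate. Short certificates for all semimonotone matrices would give $\Pi_2^p\subseteq$ co-NP, and hence NP $=$ co-NP. By (\ref{gap}), recognizing $Q$-matrices or $Q_0$-matrices among semimonotone matrices is $\Pi_2^p$-hard as well. Thus no co-NP condition can replace $R_0$ in Pang's conjecture, unless NP $=$ co-NP.
\end{remk}

For sign star matrices, every terminal ray of Lemke's algorithm certifies infeasibility. Their problems therefore lie in PPAD in the sense of Adler and Verma \cite{av}. The next result shows that the larger class $E_0\cap\bar Q_0$ behaves differently. Its second part uses the argument of Megiddo and Papadimitriou \cite{mpap}.

\begin{corol}
Consider the task of solving LCP$(q,A)$ under the promise that $A\in E_0\cap Q\cap\bar Q_0$. If it has a polynomial time algorithm, then P $=$ NP. If it reduces in polynomial time to a problem in PPAD, then NP $=$ co-NP.
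\end{corol}

\begin{proof}
Take $k=0$, so that $\varphi$ is an instance of 3-SAT. The biases and the number $a$ in the last part of the proof of Lemma \ref{net} then involve no unknown $\xi$. So the vector $q$ built from them in the proof of Theorem \ref{host}(c) is computable in polynomial time, whether or not $\varphi$ is satisfiable.

If $\varphi$ is satisfiable, $A_\varphi$ meets the promise. If not, LCP$(q,A_\varphi)$ has no solution. Running the supposed algorithm up to its time bound and checking the output therefore decides 3-SAT.

Given a reduction to a total search problem, run it on $(q,A_\varphi)$ up to its time bound. Valid answers to the total problem always exist and can be checked. A run with valid answers that fails to solve LCP$(q,A_\varphi)$ exists exactly when $\varphi$ is unsatisfiable, and is a short certificate of that fact.
\end{proof}

\section{Numerical illustration}

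\begin{examp}
Taking $G=H=H_0$ in (\ref{AGH}) gives
$$A=\left[\begin{array}{rrrrrr}
0&0&1&0&0&0\\
0&0&0&1&0&0\\
-1&-2&1&0&0&3\\
-2&-1&0&1&3&0\\
-1&0&0&1&1&0\\
0&-1&1&0&0&1
\end{array}\right].$$
By Theorem \ref{host}, $A$ is a semimonotone, completely $Q_0$, $Q$-matrix. For $x=(1,1,0,0,1,1)^T$ and $p=e_3+e_4$ we have $Ax=0$ and $Ap=e$. So $A\notin R_0$, and $(\{1,2,5,6\},\{3,4\},x,p)$ is an obstruction. Hence Theorem \ref{char} does not extend to $E_0$. Bordering $A$ as in Theorem \ref{hard} shows that it does not extend to $E_0^s$ either.

Let $q=(-1,-1,0,0,-1,-1)^T$. This corresponds to zero biases and $a=a'=1$ in (\ref{red}). The proof of Theorem \ref{host}(b) gives the solution
$$z=(1,0,1,2,0,0)^T,\qquad w=(0,1,0,0,0,0)^T.$$

Lemke's algorithm with covering vector $e$ finds no solution. For $0\le z_0\le1$, every solution of LCP$(q+z_0e,A)$ satisfies
$$w_3=1-z_1+h(z_2,w_1),\qquad w_4=1-z_2+h(z_1,w_2),$$
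with $h$ as in Example \ref{H0}. If $w_2>0$, then $z_2=0$ and $z_4>0$, so $h(z_1,w_2)=-1$ and $w_2\ge1$. Likewise $w_1\notin(0,1)$. The path leaves the primary ray at $z_0=1$ with $w_1=w_2=0$, and only the primary ray has $z_0>1$. By continuity $w_1=w_2=0$ from then on. This gives $w_3+w_4=2$ and $z_3=z_4=1-z_0$, so complementarity forces $z_0=1$. The algorithm therefore ends on a ray.
\end{examp}

\section{Concluding remark}

Among copositive matrices and among completely semimonotone star matrices, the completely $Q_0$-matrices are exactly the sign star matrices, and Lemke's algorithm processes all their principal subproblems. Among semimonotone matrices, the sign star property describes those that stay completely $Q_0$ when the diagonal is increased. The full class is $\Pi_2^p$-complete to recognize, and its problems are NP-hard to solve. Two questions are left open. We do not know whether six is the least order of a semimonotone completely $Q_0$-matrix that is not sign star. We also do not know whether (iii) implies (ii) in Theorem \ref{char} for every semimonotone matrix.

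\end{document}
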